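# Localization of the Per-Layer Gradient in Deep Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

All layers of a random ReLU network can have the same expected squared gradient norm. We prove that a single very deep network is far from sharing its gradient evenly. We study bias-free, fully connected Gaussian networks of depth $L$ and sufficiently large width $n$, on one input. We treat vanilla networks with $L\le e^{n/10}$, concatenated ReLU networks, and ResNets whose branches have relative variance $\alpha^m\le1$. Put $\xi=n$ for the first two and $\xi=\lceil n/\alpha^m\rceil$ for ResNets. With probability $1-\varepsilon-O(1/n)$, all but an $\varepsilon$ fraction of the squared gradient norm lies in $O_\varepsilon(\xi)$ blocks, however large $L$ is. This holds for every deterministic choice of per-block learning rates, and also for orthogonally initialized vanilla networks. The order $\xi$ is optimal. With equal rates and $L/\xi\to\infty$, the distribution of the gradient over depth has a Poisson–Dirichlet limit, and the share of the lower half of the network follows the arcsine law.

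## 1 Introduction

The first step of training depends on how the gradient is divided among the layers. Littwin & Wolf (2019) studied this through the moments of the per-layer Jacobian at initialization. They found that these moments do not depend on the position of the layer. They also found that the variance grows exponentially with depth in vanilla networks, concatenated ReLU (CR) networks and unscaled ResNets. It can be controlled by widening the network or shrinking its residual branches.

The second finding need not spoil the first. In a vanilla network with scalar output $f$, homogeneity gives $\langle W^l,\partial f/\partial W^l\rangle=f$ for every $l$, so all layers are tied to one random number. The exponential fluctuation could be a common factor, which one rescaling of the gradient would remove. Individual networks would then be balanced at any depth, and the conditions on width and branch scale could be dropped.

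To decide this, we study the Jacobian $J^l$ of the output with respect to block $l$, and the shares

$$p_l=\frac{\|J^l\|^2}{\sum_{k=1}^L\|J^k\|^2}.\tag{1}$$

Dividing by the output does remove the exponential factor. What remains, however, is concentrated in a few stretches of the network, at random positions.

Under the assumptions of Sec. 3, our contributions are the following.

(i) We prove that $O(\xi)$ blocks carry almost all of the gradient, whatever deterministic learning rates are assigned to the blocks. In vanilla and CR networks this also covers every choice of per-layer variances.

(ii) For equal rates and $L/\xi\to\infty$, we find the limit law of the shares. It is the same for all three architectures. We also show that $o(\xi)$ blocks carry a vanishing share.

(iii) The shares become uniform when $L/\xi\to0$ and $n\to\infty$. Thus $L\asymp\xi$ marks how far independence of the layer's position extends to individual networks.

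(iv) We show that normalizing the output makes the gradient decay exponentially, on the scale $\xi$, with the distance from the output.

## 2 Related Work

Hanin (2018) and Hanin & Rolnick (2018) identified $L/n$ as the parameter that governs fluctuations in ReLU networks. Hanin & Nica (2020a) proved log-normal limits for gradient norms, and we use their device of replacing ReLU gates by independent coins. Li et al. (2021) obtained log-Gaussian limits for ResNets.

The closest results concern the sum $\sum_l\|J^l\|^2$. Hanin & Nica (2020b) showed that its normalized second moment has order $e^{5L/n}$ in wide vanilla networks. Littwin et al. (2020) extended the duality of Littwin & Wolf (2019) and bounded this moment for ResNets and DenseNets. Their ResNet bound tends to one when the sum of the branch variances is $o(n)$. Our result (iii) is close to these estimates and is included for contrast. Moment estimates of this kind do not distinguish a common factor from an imbalance between layers. We know of no earlier result that determines the shares (1) beyond the threshold.

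Our proofs draw on the theory of affine random recursions. Their heavy tails go back to Kesten (1973), and explicit stationary laws appear in Chamayou & Letac (1991). The telescoping in Sec. 7.5 follows the approach to stable limits of Bartkiewicz et al. (2011). Those limit theorems concern a fixed process. Ours changes with $n$ and $\alpha$, and its memory can diverge, so we prove uniform estimates directly. Result (iv) reflects the separation of Lyapunov exponents, studied for isotropic products by Newman (1986) and for gated products by Haas et al. (2026).

## 3 Preliminaries and Notations

Let $\phi$ be the ReLU. We write $|\cdot|$ or $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\hat h=h/|h|$. The letter $g$ denotes a standard Gaussian variable. The vector $h^0\in\mathbb R^n$ is standard Gaussian, as is the image of a fixed input under a Gaussian input layer. Then $h^l=F_l(h^{l-1})$ for $l=1,\dots,L$, where all weight matrices are independent and $n\times n$.

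The output $y$ is either the vector $h^L$ or the scalar $f=\langle v,h^L\rangle$, with $v$ an independent standard Gaussian vector. **Theorems 1–3 hold for both outputs.** We write $W^l$ for all the weights of block $l$, and $J^l=\partial y/\partial W^l$.

**Architectures.** Each architecture comes with a length $\xi$ and a normalizing constant $\sigma$.

- *Vanilla:* $F(h)=W\phi(h)$. Either $W$ has i.i.d. centered Gaussian entries, or $W=O\Sigma O'$ with independent Haar orthogonal $O,O'$ and a fixed $\Sigma$ of condition number at most $K_0$. The second case includes orthogonal initialization. Here $\xi=n$, and $\sigma^2$ is the variance of an entry. We assume $L\le e^{n/10}$. Some such bound is needed, since the network dies when $L\gg2^n$.
- *CR* (Shang et al., 2016): $F(h)=W^{1}\phi(h)-W^{2}\phi(-h)$, with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Here $\xi=n$.
- *ResNet:* $F(h)=h+W^m\phi(\cdots\phi(W^1h))$, with $m\ge2$ fixed and $0<\alpha\le1$. The entries are centered Gaussians of variance $\alpha/n$ in $W^m$ and $2\alpha/n$ in the other matrices. Here $\xi=\lceil n/\alpha^m\rceil$ and $\sigma^2=\alpha^{1-m}/n$.

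We always assume $n\ge n_0$. The positive constants $n_0,c,C,K$ depend only on $m$ or $K_0$, and $c,C$ may change from line to line. In limits, $n$, $L$ and $\alpha$ may all vary.

In the lemmas and proofs, a vanilla network is conditioned on having at least $n/4$ active neurons in every block. This event fails with probability at most $Le^{-n/8}\le e^{-n/40}$. The theorems are stated without conditioning.

## 4 Localization of the Gradient

We describe a block by its effect on backward vectors parallel and orthogonal to the forward vector. Let $a$ be a uniform unit vector, independent of the block. Put

$$\Phi=DF(a),\qquad r=|\Phi a|,\qquad a'=\Phi a/r,\qquad \mathcal D(b)=\frac\sigma r\nabla_W\langle b,F(a)\rangle .$$

Homogeneity gives $\Phi a=F(a)$. Let $e$ be a uniform unit vector orthogonal to $a'$, and let $P$ be the projection onto $a^\perp$. Define

$$\mu=\frac{|\Phi^\top e|}{r},\qquad q=\frac{|P\Phi^\top a'|}{r\sqrt n},\qquad \eta=\sqrt n\,|\mathcal D(e)|,\qquad \omega=|\mathcal D(a')|.$$

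**Definition 1.** A block is *regular with length $\xi$* if, for some deterministic $\eta_*\in[1/K,K]$,

$$\mathbb E(\mu^2-1)^2\le \frac K\xi,\qquad \mathbb P\Big(|\mu^2-1|\ge\frac1{K\sqrt\xi}\Big)\ge\frac1K,\tag{2}$$

$$\mathbb Eq^2\le\frac K\xi,\qquad \mathbb E\omega^2\le\frac Kn,\qquad \mathbb E(\eta^2-\eta_*^2)^2\le\frac Kn.\tag{3}$$

We count blocks from the output, by $j=L-l+1$. For the scalar output, put

$$\gamma_j=\frac{\sigma\|J^{l}\|}{|f|},\qquad Z_j=\frac1{\sqrt n}\Big|\tan\angle\Big(h^{L-j},\frac{\partial f}{\partial h^{L-j}}\Big)\Big|.$$

**Lemma 1.** *The sequence $(Z_j)$ is a stationary Markov chain, with the marginal law of $Z=\chi_{n-1}/(\sqrt n|g|)$ for independent $\chi_{n-1}$ and $g$. The sequence $(\gamma_j)$ is stationary. One step satisfies $|Z_j-\mu Z_{j-1}|\le q$ and $|\gamma_j-\eta Z_{j-1}|\le\omega$, where $(\mu,q,\eta,\omega)$ is independent of $Z_{j-1}$.*

This suggests the mechanism. The variable $Z$ has a tail of order $1/t$, and the chain forgets its state in about $\xi$ steps. Among $L/\xi$ stretches of that length, a few reach the height $L/\xi$, and their squares dominate the sum. Our lower bound holds at finite depth and with arbitrary learning rates.

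**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and on $m$ or $K_0$, with the following property. Take any network of Sec. 3 and any deterministic $w_1,\dots,w_L\ge0$. With probability at least $1-\varepsilon-C/n$, some union $I$ of at most $C_\varepsilon$ intervals, each of at most $\xi$ blocks, satisfies*

$$\sum_{l\in I}w_l\|J^l\|^2\ge(1-\varepsilon)\sum_{l=1}^Lw_l\|J^l\|^2.$$

For the scalar output, $w_l\|J^l\|^2$ is the first-order contribution of block $l$ to the change of $f$ in a gradient step with learning rates $w_l$.

Let $\Lambda$ be the jump measure of the $\frac12$-stable subordinator on $[0,1]$. It has independent masses on disjoint intervals, and an interval of length $t$ has mass distributed as $t^2/g^2$. It is classical that $\Lambda/\Lambda[0,1]=\sum_iQ_i\delta_{T_i}$, where $(Q_i)$ has the Poisson–Dirichlet law $\mathrm{PD}(\frac12,0)$ and the $T_i$ are independent uniform points (Kingman, 1975; Pitman & Yor, 1997).

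**Theorem 2.** *Consider networks of Sec. 3 with $L/\xi\to\infty$. For CR networks and ResNets the width may stay bounded.*

*(a) For deterministic numbers $c_*\in[c,C]$, depending on the law of a block,*

$$\frac{\xi\sigma^2}{c_*L^2|y|^2}\sum_l\|J^l\|^2\,\delta_{l/L}\ \Rightarrow\ \Lambda,$$

*in distribution for the weak topology on measures.*

*(b) Consequently $\sum_lp_l\delta_{l/L}\Rightarrow\sum_iQ_i\delta_{T_i}$, and*

$$\mathbb P\Big(\sum_{l\le L/2}p_l\le x\Big)\to\frac2\pi\arcsin\sqrt x,\qquad 0\le x\le1.$$

*(c) If $k/\xi\to0$, then $\max_{|I|\le k}\sum_{l\in I}p_l\to0$ in probability.*

Part (c) shows that the order $\xi$ in Theorem 1 is optimal. By (b), with limiting probability about $0.41$, one of the two halves of the network holds more than $90\%$ of the squared gradient norm.

**Theorem 3.** *For networks of Sec. 3 with $n\to\infty$ and $L/\xi\to0$, we have $\sum_l|p_l-1/L|\to0$ in probability.*

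### 4.1 Vanilla and CR networks

**Lemma 2.** *Vanilla and CR blocks are regular with length $n$.*

Multiplying $W^l$ by a positive constant divides $\|J^l\|/|y|$ by that constant and leaves the other ratios unchanged. Theorem 1 therefore covers all deterministic layer-dependent variances. It also shows that neither orthogonal initialization of a vanilla network nor independent Gaussian CR blocks avoid localization.

Tied weights can avoid it. If $W^1=W^2$ is orthogonal in each CR block, as in Balduzzi et al. (2017), the network is an isometry and all shares are equal.

### 4.2 Residual networks

**Lemma 3.** *Residual blocks are regular with length $\lceil n/\alpha^m\rceil$.*

At constant branch scale, skip connections therefore change the localization length only by a constant factor. For growing width, $\alpha^m=o(n/L)$ gives uniform shares, while $\alpha^m\gg n/L$ gives the arcsine law. The scaling $\alpha^m=1/L$ can thus be relaxed by almost a factor of $n$, but not by a factor $\gg n$.

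## 5 The Case of a Normalized Output

Consider the output $\hat h^L$. By homogeneity, a vanilla or CR network that normalizes after every block computes this same function. Put $\Theta_j=\sigma\|\partial\hat h^L/\partial W^{L-j+1}\|$.

**Theorem 4.** *For networks of Sec. 3 and every integer $t\ge0$,*

$$\mathbb P\Big(\sum_{t\xi<j\le L}\Theta_j^2>\xi e^{-ct}\Big)\le Ce^{-ct}+\epsilon_n,$$

*where $\epsilon_n=Le^{-n/8}$ for vanilla networks and $\epsilon_n=0$ otherwise. In contrast, $\mathbb P(\Theta_j\ge c)\ge c$ for each $j\le\min(\xi,L)$.*

## 6 Conclusions

Equality of gradient moments across layers describes individual wide networks when $L\ll\xi$, and fails to describe them when $L\gg\xi$. In the second regime, learning rates that balance the blocks must depend on the drawn weights.

Our analysis concerns one input at initialization and uses rotation invariance. It does not cover general i.i.d. weights, batch normalization or DenseNets, and we give no limit law for $L\asymp\xi$.

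## 7 Proofs

For vanilla and CR networks we first change coordinates. Draw independent Haar matrices $O_1,\dots,O_L$ and put $O_{L+1}=I$. Replace $h^l$ by $O_{l+1}^\top h^l$ and $W^l$ by $O_{l+1}^\top W^l$. The new weights have the original law and are independent of the $O_l$. The blocks become $h\mapsto F_l(O_lh)$, and no norm or angle changes. We keep the name $F_l$, and we do not differentiate with respect to $O_l$.

Given a nonzero input, the number of active neurons in a vanilla block is now $\mathrm{Bin}(n,\frac12)$. Hoeffding's inequality gives the bound $Le^{-n/8}$ of Sec. 3. The conditioning there amounts to conditioning each block, given its input, on its own count.

**Proposition 1.** *(a) Draw a block $F$ for the input $h$, and fix an orthogonal $O$. Then $OF(O^\top\cdot)$ has the law of a block drawn for any positive multiple of $Oh$. The corresponding change of weights is a linear isometry.*

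*(b) The law of $DF(h)$ does not depend on $h\ne0$. In a residual branch, the gates may be replaced by independent fair coins.*

*Proof.* For (a), use $(W,O_l)\mapsto(OW,O_lO^\top)$ in vanilla and CR blocks, and $(W^1,W^m)\mapsto(W^1O^\top,OW^m)$ in residual blocks.

For (b), a vanilla block has Jacobian $WDO_l$, where $D$ is the diagonal gate matrix. Let $S$ be a diagonal matrix of independent uniform signs. The pair $(WS,SO_l)$ has the law of $(W,O_l)$, and its Jacobian is $WD'O_l$, where $D'$ holds the gates of $SO_lh$. These gates are fair coins independent of $(W,O_l)$. Our conditioning affects only the law of $D'$.

In a residual branch, replace $W^i$ by $S_iW^iS_{i-1}$, with independent sign matrices and $S_0=S_m=I$. The signs cancel from the Jacobian and from the norms of all forward and backward vectors. Revealing $S_1,S_2,\dots$ in turn shows that the new gates are fair coins independent of the $W^i$. After a layer with no active neuron the gates are immaterial, and we toss coins for them.

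A CR block has Jacobian $\tilde WO_l$. Each column of $\tilde W$ comes from $W^1$ or $W^2$, according to the sign of a coordinate of $O_lh$. So $\tilde W$ is Gaussian and independent of $O_l$, as in Lemma 4 of Littwin & Wolf (2019). ∎

### 7.1 Proof of Lemma 1

Let $\Phi_l,r_l,\mathcal D_l$ be the quantities of Sec. 4 for block $l$ at $a=\hat h^{l-1}$. Given the network, let $e$ be a uniform unit vector orthogonal to $h^L$. For $t\in\{0,1\}$, $z\ge0$ and $l=L-j+1$, define

$$\beta_0=t\hat h^L+\sqrt n\,ze,\qquad \beta_j=\Phi_l^\top\beta_{j-1}/r_l,\qquad \Gamma_j=\mathcal D_l(\beta_{j-1}).$$

The chain rule gives $\Gamma_j=\sigma(\partial h^L/\partial W^l)^\top\beta_0/|h^L|$. Since $\Phi_l\hat h^{l-1}=r_l\hat h^l$, we can write $\beta_j=t\hat h^{L-j}+\sqrt n\,z_je_j$, with $z_j\ge0$ and a unit vector $e_j\perp h^{L-j}$.

*Restart property.* Given $(z_i,|\Gamma_i|)_{i\le j}$, the later terms have the law of the sequence started from $(t,z_j)$.

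To see this, condition on $h^0$ and the lowest $L-j$ blocks. By Proposition 1(a), rotating $h^{L-j}$ rotates all later vectors in law and leaves the numbers $(z_i,|\Gamma_i|)_{i\le j}$ unchanged. These numbers are therefore independent of the lower network. Rotations that fix $h^{L-j}$ show that, given both, $e_j$ is uniform. This is the initial situation for a network of depth $L-j$.

The same argument shows that the law of the first $j$ terms does not depend on $L$. We may therefore let $j$ run over all positive integers.

For the scalar output, $|h^L|v/f=\hat h^L+\sqrt n\,Ze$, where $Z$ has the stated law and is independent of the network and of $e$. So $(Z_j,\gamma_j)$ is the sequence $(z_j,|\Gamma_j|)$ started from $(1,Z)$. The one-step inequalities follow from the triangle inequality.

By Proposition 1(b), the $\Phi_l$ are i.i.d. and independent of $h^0$. Hence $h^l=\Phi_l\cdots\Phi_1h^0$ is independent of $\partial f/\partial h^l=\Phi_{l+1}^\top\cdots\Phi_L^\top v$. Since $h^l$ is isotropic, every $Z_j$ has the law of $Z$. Stationarity follows from the restart property. ∎

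### 7.2 Proofs of Lemmas 2 and 3

Write $O_*(\delta)$ for a variable whose $L^k$ norm is at most $C_k\delta$ for every fixed $k$. We realize $e$ as the normalized projection onto $(a')^\perp$ of an independent uniform unit vector $u$. Then

$$|e-u|\le2|\langle u,a'\rangle|=O_*(n^{-1/2}).\tag{4}$$

We use standard moment and density bounds for beta and $\chi^2$ variables, and the fact that a Gaussian matrix with entry variance $O(1/n)$ has operator norm $O_*(1)$.

**Vanilla blocks.** The four variables are invariant under scaling, so assume $\sigma^2=1/n$. Let $d\ge n/4$ be the number of active neurons. Put

$$x=DO_la,\qquad B=|x|^2,\qquad \rho_1=|W\hat x|^2,\qquad \rho_2=|W^\top e|^2.$$

Given $d$, we have $B\sim\mathrm{Beta}(\frac d2,\frac{n-d}2)$. The vector $W^\top e$ is orthogonal to $x$. By right invariance of $W$, its direction is uniform in $x^\perp$, independently of $\rho_1,\rho_2$. Since $x$ lies in the range of $D$,

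$$\mu^2=\frac{B'\rho_2}{B\rho_1},\qquad \eta^2=n\omega^2=\frac1{\rho_1},\qquad nq^2\le\frac{\|W\|_{\rm op}^2}{B\rho_1}.$$

Here, given $d$, the variable $B'\sim\mathrm{Beta}(\frac{d-1}2,\frac{n-d}2)$ is independent of $(B,\rho_1,\rho_2)$. If $d=n$, then $B=B'=1$.

Both $B$ and $B'$ equal $d/n+O_*(n^{-1/2})$. Both $\rho_1$ and $\rho_2$ equal $1+O_*(n^{-1/2})$. For Gaussian $W$ they are normalized $\chi^2$ variables. For $W=O\Sigma O'$, use (4) and the concentration of bounded quadratic forms on the sphere. For $n\ge n_0$, the variables $1/B$ and $1/\rho_1$ have bounded eighth moments. Hölder's inequality now gives (3), with $\eta_*=1$, and the first part of (2).

With probability at least $1/4$, we have $d\le3n/4$ and $B\rho_1/\rho_2\le2$. On this event $B'$ has conditional density at most $C\sqrt n$. This gives the second part of (2).

**CR blocks.** The same formulas hold with $\tilde W$ in place of $W$ and $B=B'=1$. Now $n\rho_1\sim\chi_n^2$ and $n\rho_2\sim\chi^2_{n-1}$ are independent. The density bound $C\sqrt n$ for $\rho_2$ gives the second part of (2). ∎

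**Residual blocks.** Fix $a$, put $\tau=\alpha^{m/2}$, and divide each weight matrix by $\sqrt\alpha$. Take the gates $D_i$ to be independent coins. Define

$$x_0=a,\qquad x_i=D_iW^ix_{i-1},\qquad M_i=W^mD_{m-1}\cdots W^{i+1}D_i\quad(i<m),\qquad M_m=I.$$

With $M=M_1W^1$,

$$\Phi=I+\tau M,\qquad |\mathcal D(b)|^2=\frac1{nr^2}\sum_{i=1}^m|x_{i-1}|^2|M_i^\top b|^2.\tag{5}$$

Put $\Omega=\prod_i(1+\|W^i\|_{\rm op})=O_*(1)$.

For $i<m$, each of $|x_i|^2$, $|Ma|^2$, $|M^\top u|^2$ and $2|M_i^\top u|^2$ is a product of at most $m$ independent factors. Each factor is a $\chi^2$ variable with $n$ or $\mathrm{Bin}(n,\frac12)$ degrees of freedom, normalized to mean one. So each product is $1+O_*(n^{-1/2})$. Conditioning on everything except $W^m$ shows that $\langle a,Ma\rangle$ and $\langle u,Mu\rangle$ are $O_*(n^{-1/2})$. By (4), these estimates also hold with $e$ in place of $u$. Hence

$$r^2=1+\tau^2+O_*(\tau/\sqrt n),\qquad |\Phi^\top e|^2=1+\tau^2+O_*(\tau/\sqrt n).\tag{6}$$

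Next, $r^2=(1+sg)^2+s^2\chi^2_{n-1}$, where $s=\tau|x_{m-1}|/\sqrt n$, $g$ and $\chi_{n-1}$ are independent. Separating the cases $|sg|\le\frac12$ and $|sg|>\frac12$ gives $r^{-2}\le4+4g^2/\chi_{n-1}^2$. Thus $r^{-2}$ has a bounded eighth moment for $n\ge n_0$.

Equations (5) and (6) now give the first part of (2) and the bound on $\eta$, with $\eta_*^2=(m+1)/(2+2\tau^2)$. Since $|Pa'|\le\tau\Omega/r$, the rest of (3) follows from

$$q\le\frac{\tau\Omega(1+1/r)}{r\sqrt n},\qquad \omega^2\le\frac{m\Omega^2}{nr^2}.$$

For the second part of (2), note that $W^1P$ is independent of $(r,e,M_1)$ and that $\Phi^\top e\perp a$. Therefore

$$\Phi^\top e=Pe+\tau'\zeta,\qquad \tau'=\tau\sqrt{2/n}\,|M_1^\top e|,$$

where $\zeta$ is an independent standard Gaussian vector in $a^\perp$. For $n\ge n_0$, with probability at least $\frac12$ we have $|Pe|\ge\frac12$, $\tau'\ge\tau/(2\sqrt n)$ and $r^2\le3$.

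On this event, fix everything except the coordinate $\zeta_1$ along $Pe$. The values of $|\Phi^\top e|^2$ for $\zeta_1\in[0,1]$ and for $\zeta_1\in[2,3]$ are at least $\tau'$ apart. So $|\mu^2-1|\ge\tau/(12\sqrt n)$ throughout one of these two intervals. ∎

### 7.3 Estimates for the chain

Write $(X_j,U_j)$ for $(z_j,\Gamma_j)$ started from $(1,0)$, and $(\Pi_j,V_j)$ for the sequence started from $(0,1)$. By linearity,

$$\gamma_j=|U_j+ZV_j|,\qquad Z_j\le X_j+Z\Pi_j,\tag{7}$$

with $Z$ independent of $(X,U,\Pi,V)$. By the restart property, $\Pi_j=\mu_1\cdots\mu_j$ and $|V_j|=\Pi_{j-1}\eta_j$, where the pairs $(\mu_j,\eta_j)$ are i.i.d.

With $\chi=\chi_{n-1}/\sqrt n$, the density of $Z$ is $\nu(z)=\sqrt{2/\pi}\,z^{-2}\,\mathbb E[\chi e^{-\chi^2/2z^2}]$. Put $\kappa=\sqrt{2/\pi}\,\mathbb E\chi\in[c,1]$. Then

$$\nu(z)\le C,\qquad 0\le\kappa-z^2\nu(z)\le C/z^2.\tag{8}$$

In particular, $\mathbb P(Z>t)\le1/t$, $\mathbb E\sqrt Z\le2$, and $\mathbb E\min(1,b^2Z^2)\le2b$ for $b\ge0$. Also $\mathbb P(Z>t)\ge c/t$ for $t\ge1$.

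Replacing $e$ by $-e$ shows that $(U,V)$ and $(U,-V)$ have the same law. Thus, for any seminorm and any $z\ge0$,

$$\mathbb P(\|U+zV\|\ge t)\ge\tfrac12\,\mathbb P\big(\max(\|U\|,z\|V\|)\ge t\big).\tag{9}$$

The same argument, applied to the component of $\beta_j$ orthogonal to $h^{L-j}$, gives $\mathbb P(X_j>t)\le2\mathbb P(Z_j>t)\le2/t$.

For the vector output,

$$R_j:=\frac{\sigma^2\|J^l\|^2}{|h^L|^2}=|U_j|^2+\Theta_j^2,\qquad \Theta_j^2=\frac{n-1}n\,\mathbb E_e|V_j|^2,\tag{10}$$

where $\mathbb E_e$ averages over $e$ alone. A nonnegative quadratic form $Y$ in $e$ satisfies $\mathbb E_eY^2\le3(\mathbb E_eY)^2$. Combining this with Hölder's inequality $\mathbb E_eY\le(\mathbb E_eY^{1/4})^{4/7}(\mathbb E_eY^2)^{3/7}$ gives

$$(\mathbb E_eY)^{b}\le C\,\mathbb E_eY^{b},\qquad b\in\{\tfrac14,\tfrac12\}.\tag{11}$$

**Proposition 2.** *We have $\mathbb E\mu=1$, $\mathbb E\mu^4\le1+C/\xi$ and $\mathbb E\sqrt\mu\le1-c/\xi$. For $j\le\xi$,*

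$$\mathbb E|U_j|^2\le C\Big(\frac j\xi+\frac1n\Big),\qquad \mathbb E|V_j|\ge c,\qquad \mathbb E|V_j|^4\le C,$$

$$\mathbb E\big||V_j|^2-\eta_*^2\big|\le C\Big(\sqrt{j/\xi}+1/\sqrt n\Big).$$

*Proof.* By (8) and dominated convergence, $t\,\mathbb P(\mu Z>t)\to\kappa\,\mathbb E\mu$ as $t\to\infty$. Since $|Z_1-\mu Z|\le q$ and $\mathbb Eq^2<\infty$, the quantity $t\,\mathbb P(Z_1>t)$ has the same limit. Stationarity forces $\mathbb E\mu=1$.

By (2), $\mathbb E\mu^2=1+\mathbb E(\mu-1)^2\le1+K/\xi$, and then $\mathbb E\mu^4\le1+3K/\xi$. The second part of (2) gives $\mathbb E\sqrt\mu=1-\frac12\mathbb E(\sqrt\mu-1)^2\le1-c/\xi$.

Cross terms vanish by the symmetry of $e_{j-1}$, so

$$\mathbb EX_j^2=\mathbb E\mu^2\,\mathbb EX_{j-1}^2+\mathbb Eq^2,\qquad \mathbb E|U_j|^2=\mathbb E\eta^2\,\mathbb EX_{j-1}^2+\mathbb E\omega^2.$$

This bounds $U_j$. The bounds on $V_j$ follow from (3), together with $\mathbb E\Pi_j=1$, $\mathbb E\Pi_j^4\le C$ and $\mathbb E(\Pi_j-1)^2\le Cj/\xi$. ∎

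*Window $i$*, for $i\ge0$, consists of the indices $i\xi<j\le(i+1)\xi$. Given weights $w_j\ge0$, put $\|x\|_w^2=\sum_jw_j|x_j|^2$. Let $\|x\|_{(i)}$ be the same norm restricted to window $i$, and let $s_i^2$ be the total weight of that window.

**Proposition 3.** *For all $i$ and $t>0$,*

$$\mathbb E\|V\|_{(i)}\le Cs_i,\qquad \mathbb E\|V\|_{(i)}^{1/2}\le Ce^{-ci}s_i^{1/2},\qquad \mathbb P(\|V\|_{(0)}\ge cs_0)\ge c,$$

$$\mathbb E\min\big(1,\|\gamma\|_{(i)}^2/t^2\big)\le Cs_i/t.\tag{12}$$

*Proof.* Proposition 2 gives $\mathbb E\|V\|_{(0)}^2\le Cs_0^2$ and $\mathbb E\|V\|_{(0)}\ge\sum_{j\le\xi}w_j\mathbb E|V_j|/s_0\ge cs_0$. The Paley–Zygmund inequality yields the third claim.

The variable $\|V\|_{(i)}$ is $\Pi_{i\xi}$ times an independent copy of $\|V\|_{(0)}$ with shifted weights. The first two claims follow from $\mathbb E\Pi_{i\xi}=1$ and $\mathbb E\Pi_{i\xi}^{1/2}\le e^{-ci}$.

For (12), stationarity lets us take $i=0$. By (7) and (8), the left side is at most $C(\mathbb E\|U\|_{(0)}+\mathbb E\|V\|_{(0)})/t$. ∎

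### 7.4 Proof of Theorem 1

Index the weights by $j$, set $w_j=0$ for $j>L$, and put $S=\sum_is_i$. We may assume $S>0$. The main step is to find $\delta>0$, depending on $\varepsilon$ but not on the weights, such that

$$\mathbb P(\|\gamma\|_w<\delta S)\le\varepsilon+C/n.\tag{13}$$

**Step 1: $\mathbb P(\|\gamma\|_w\ge c_1S)\ge c_1$ for a constant $c_1>0$ and all weights.** Ignore windows with $s_i=0$. Put $t_i=S/s_i\ge1$, so that $\sum_i1/t_i=1$. Let

$$E_i=\{Z_{i\xi}>t_i,\ \|\gamma\|_{(i)}\ge cS\}.$$

Given $Z_{i\xi}=z$, the restart property, (9) and Proposition 3 show that $\|\gamma\|_{(i)}\ge czs_i$ with probability at least $c$. Hence $c/t_i\le\mathbb P(E_i)\le1/t_i$.

For $i'=i+k$ with $k\ge1$, stationarity and (7) give

$$\begin{aligned}\mathbb P(E_i\cap E_{i'})&\le\mathbb P(Z>t_i)\,\mathbb P(X_{k\xi}>t_{i'}/2)+\mathbb E\min\Big(\frac1{t_i},\frac{2\Pi_{k\xi}}{t_{i'}}\Big)\\&\le\frac4{t_it_{i'}}+Ce^{-ck}\Big(\frac1{t_i}+\frac1{t_{i'}}\Big).\end{aligned}$$

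The last step bounds the minimum by the geometric mean. So the number of events $E_i$ that occur has mean at least $c$ and second moment at most $C$. By Cauchy–Schwarz, it is positive with probability at least $c$.

**Step 2: no dominant window.** Choose $k$ with $(1-c_1/4)^k\le\varepsilon$. Suppose that $\max_is_i\le\delta_1S$, where $\delta_1\le1/(2k)$ will be fixed below. A greedy partition gives $k$ disjoint groups of consecutive windows, each with $S'=\sum s_i\ge S/(2k)$, the sum being over the group.

Take one group. Shift it to start at time zero, and call its weights $w'$. Proposition 3 gives

$$\mathbb E(Z\|V\|_{w'})^{1/2}\le C(\delta_1S)^{1/2}\le C(2k\delta_1S')^{1/2}.$$

Choose $\delta_1$, depending on $k$, so that $Z\|V\|_{w'}>c_1S'/2$ has probability at most $c_1/2$. Step 1 and (7) then give $\mathbb P(\|U\|_{w'}\ge c_1S'/2)\ge c_1/2$. By (9), for every $z\ge0$,

$$\mathbb P\big(\|U+zV\|_{w'}\ge c_1S'/2\big)\ge c_1/4.$$

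Apply the restart property to the groups in turn. All $k$ of them fail with probability at most $\varepsilon$. This proves (13) in this case, with $\delta=c_1/(4k)$.

**Step 3: a dominant window.** Suppose that $s_i>\delta_1S$ for some $i$. We have $\gamma_1\ge\eta|Z-z_0|$, where $z_0$ minimizes $|U_1+zV_1|$ over $z\in\mathbb R$. By (3) and (8), $\mathbb P(\gamma_1<\delta_2)\le C\delta_2+C/n$.

If $\|\gamma\|_{(i)}^2<\delta_2^2s_i^2/2$, then the indices with $\gamma_j<\delta_2$ hold at least half the weight of window $i$. By stationarity and Markov's inequality, this has probability at most $2\mathbb P(\gamma_1<\delta_2)$. Taking $\delta_2$ small completes the proof of (13).

**Step 4: few windows suffice.** Put $t=\delta_3S$. By (12), with probability at least $1-\varepsilon$,

$$\sum_i\min\big(1,\|\gamma\|_{(i)}^2/t^2\big)\le A:=\frac C{\varepsilon\delta_3}.$$

At most $A$ windows then have $\|\gamma\|_{(i)}>t$. The others contribute at most $At^2=C\delta_3S^2/\varepsilon$ to $\|\gamma\|_w^2$. Choose $\delta_3$ so that this is at most $\varepsilon\delta^2S^2$. Together with (13), this proves the theorem for the scalar output, after renaming $\varepsilon$.

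**Step 5: the vector output.** By (9) and (12), the bound (12) holds with $U$ in place of $\gamma$. By (11) and Proposition 3, $\mathbb E\|\Theta\|_{(i)}\le Cs_i$. Hence (12) holds with $\sqrt R$ in place of $\gamma$.

Given the network, the mean of $\langle v,\hat h^L\rangle^2\|\gamma\|_w^2$ over $v$ equals $\sum_jw_jR_j$. Apply Markov's inequality, (13), and $\mathbb P(|\langle v,\hat h^L\rangle|<\varepsilon)\le\varepsilon$. They give $\sum_jw_jR_j\ge\varepsilon^3\delta^2S^2$ with probability at least $1-3\varepsilon-C/n$. Step 4 now applies again.

Removing the conditioning for vanilla networks costs at most $e^{-n/40}\le C/n$. ∎

### 7.5 Proof of Theorem 2

For vanilla networks the hypotheses force $n\to\infty$, so the conditioning is negligible. Put $N=L/\xi$ and $Y_k=\sum_{j\le k}\gamma_j^2$. Define

$$H_i^2=\frac1\xi\sum_{j>i\xi}|V_j|^2,\qquad G^2=H_0^2-H_1^2,\qquad c_0=\kappa\,\mathbb E(H_0-H_1).$$

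Propositions 2 and 3, with unit weights, give

$$\mathbb EH_i^{1/2}\le Ce^{-ci},\qquad \mathbb EG^2\le C,\qquad \mathbb P(G\ge c)\ge c.\tag{14}$$

Since $G^2/(2H_0)\le H_0-H_1\le G$, it follows that $c\le c_0\le C$.

Fix $\theta>0$; constants may now depend on $\theta$. Put

$$\lambda=\frac{\theta^2}{\xi N^2},\qquad A_k=\mathbb Ee^{-\lambda Y_k},\qquad \psi_k(z)=\mathbb E\exp\Big(-\lambda\sum_{j\le k}|U_j+zV_j|^2\Big).$$

**Step 1: the starting point is forgotten.** The function $t\mapsto e^{-t^2}$ is 1-Lipschitz and takes values in $[0,1]$. Therefore

$$|\psi_k(z)-\psi_k(0)|\le\mathbb E\min(1,\theta zH_0/N)\le C\sqrt{z/N}.$$

Since $A_k=\mathbb E\psi_k(Z)$, we obtain, uniformly in $k$,

$$|\psi_k(z)-A_k|\le C\sqrt{(z+1)/N}.\tag{15}$$

Let $i_0=\lfloor\sqrt N\rfloor$ and $k_0=i_0\xi$. By (12), $\mathbb E\min(1,\lambda Y_{k_0})\le Ci_0/N\to0$. By stationarity and (9), this implies

$$A_{k_0}\to1,\qquad \sup_{k\ge k_0}|A_{k-k_0}-A_k|\to0,\qquad \lambda\sum_{j\le k_0}|U_j|^2\xrightarrow{\ \mathbb P\ }0.\tag{16}$$

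**Step 2: the effect of one window.** We claim that, uniformly in $k\ge k_0$,

$$N(A_{k-\xi}-A_k)=\sqrt\pi\,c_0\theta A_k+o(1).\tag{17}$$

Stationarity and the restart property give

$$A_{k-\xi}-A_k=\mathbb E\Big[(1-e^{-\lambda Y_\xi})\,e^{-\lambda(Y_{k_0}-Y_\xi)}\,\psi_{k-k_0}(Z_{k_0})\Big].$$

Let $I(x)$ be this expectation conditioned on $Z=Nx$. The left side of (17) equals $\int_0^\infty I(x)N^2\nu(Nx)\,dx$.

Proposition 2 gives $I(x)\le\min\big(1,C(N^{-2}+x^2)\big)$. By (8), the ranges $x<\delta$ and $x>1/\delta$ together contribute at most $C(\delta+1/N)$.

On $\delta\le x\le1/\delta$, equations (7), (14) and (16) give, uniformly in $x$,

$$\sqrt{\lambda Y_\xi}=\theta xG+o_{\mathbb P}(1),\qquad \sqrt{\lambda(Y_{k_0}-Y_\xi)}=\theta xH_1+o_{\mathbb P}(1).$$

Moreover $Z_{k_0}/N\le X_{k_0}/N+x\Pi_{k_0}=o_{\mathbb P}(1)$. So (15) and (16) give $\psi_{k-k_0}(Z_{k_0})=A_k+o_{\mathbb P}(1)$. All three factors are bounded, and hence

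$$I(x)=A_k\,\mathbb E\big[e^{-\theta^2x^2H_1^2}-e^{-\theta^2x^2H_0^2}\big]+o(1).$$

On the same range, $N^2\nu(Nx)=\kappa/x^2+o(1)$. The last expectation is at most $\min(1,Cx^2)$, so its integral against $\kappa x^{-2}dx$ outside this range is $O(\delta)$. Now use $\int_0^\infty(1-e^{-b^2x^2})x^{-2}dx=\sqrt\pi\,b$ for $b\ge0$, and let $\delta\to0$. This proves (17).

**Step 3: the limit law.** Iterate (17) over $k=i\xi$ for $i_0<i\le N+1$. The accumulated error is $o(1)$. With (16) and the monotonicity of $A_k$, we get, uniformly in $k\le L$,

$$A_k=\exp(-\sqrt\pi\,c_0\theta k/L)+o(1).$$

Now partition $[0,1]$ into finitely many intervals, each with its own value of $\theta$. Apply the restart property at each endpoint $k$, and use (15) with $\mathbb E\sqrt{Z_k}\le2$. The joint Laplace transform of the corresponding sums then factorizes up to $o(1)$.

Since $\mathbb Ee^{-\theta^2t^2/g^2}=e^{-\sqrt2\,\theta t}$, the limit is that of $\Lambda$ after division by $c_*=\pi c_0^2/2$. If $c_0$ varies, apply this along subsequences on which it converges. Approximating continuous functions by step functions proves (a) for the scalar output. The reversal of indices is harmless, because the law of $\Lambda$ is invariant under reflection.

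Part (b) follows because $\Lambda[0,1]>0$ almost surely. The limiting share of one half is $g_2^2/(g_1^2+g_2^2)$ for independent standard Gaussians $g_1,g_2$, and this has the arcsine law.

**Step 4: part (c).** In window $0$, the $k$ largest values of $\gamma_j^2$ have a sum

$$Y^{(k)}\le2\sum_{j\le\xi}|U_j|^2+2Z^2\Big(k\sum_{j\le\xi}|V_j|^4\Big)^{1/2}.$$

Take $\theta=1$. Proposition 2 and (8) give

$$\mathbb E\min(1,\lambda Y^{(k)})\le CN^{-2}+C(k/\xi)^{1/4}/N.$$

Summing over the $\lceil N\rceil$ windows shows that the $k$ largest terms of $\lambda Y_L$ have sum $o_{\mathbb P}(1)$. By (a), $1/(\lambda Y_L)$ is bounded in probability. This proves (c).

**Step 5: the vector output.** By (7) and (10), $|\sqrt{R_j}-\gamma_j|\le\Theta_j+Z|V_j|$. By (11) and (14), these differences have $\ell^2$ norm $O_{\mathbb P}(\sqrt\xi)$. The sequence $(\gamma_j)_{j\le L}$ has norm of order $N\sqrt\xi$ in probability. The two rescaled measures, and the two vectors of shares, therefore differ by $o_{\mathbb P}(1)$ in total variation. ∎

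### 7.6 Proof of Theorem 3

Proposition 2 shows that both $\sum_{j\le L}|U_j|^2$ and $\sum_{j\le L}\big||V_j|^2-\eta_*^2\big|$ have expectation $o(L)$. By (10) and Jensen's inequality, $\sum_j|R_j-\eta_*^2|=o_{\mathbb P}(L)$. This proves the vector case.

For the scalar case, $1/Z$ is bounded in probability by (8). Then (7) gives $\sum_j|\gamma_j^2/Z^2-\eta_*^2|=o_{\mathbb P}(L)$. ∎

### 7.7 Proof of Theorem 4

By (10), (11) and (14),

$$\mathbb E\Big(\frac1\xi\sum_{t\xi<j\le L}\Theta_j^2\Big)^{1/4}\le C\,\mathbb EH_t^{1/2}\le Ce^{-ct}.$$

Markov's inequality gives the first claim after decreasing $c$. The term $\epsilon_n$ accounts for removing the conditioning.

For $j\le\min(\xi,L)$, equation (10) and Proposition 2 give $\mathbb E\Theta_j^2\ge c$ and $\mathbb E\Theta_j^4\le C$. The second claim follows from the Paley–Zygmund inequality, since the conditioning event has probability at least $\frac12$. ∎
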